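# Sharp Existence Thresholds for Nash Policies in Constrained Markov Games with an α-Potential

Claude

*Autonomous unpublished manuscript*

***Abstract*— A Markov game with shared constraints, a feasible stationary policy and a continuous α-potential is known to have a stationary ϵ-Nash policy, at a fixed initial state, for every ϵ > α. We prove that this bound is optimal even for two agents: for every c < 1 we construct such a game with no stationary cα-Nash policy. The threshold drops if each of the n agents may privately draw its stationary policy at time zero, with constraints imposed in expectation. We show that it is then exactly (1 − 1/n)α for every n ≥ 2. The same lower threshold holds for ordinary stationary policies when transitions do not depend on actions. The thresholds are worst-case over the numbers of states, actions and constraints, and no Slater condition is assumed. Both lower bounds come from a finite constrained win–lose game in which, at every feasible profile, either agent has a feasible reply that wins with probability close to one.**

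## I. Introduction

Agents that share a safety requirement or a budget restrict each other's policies. The feasible set is then typically non-convex, and even the existence of a Nash equilibrium (NE) needs an argument. Das and Eksin [1] obtain one from an α-potential, a function that tracks every unilateral change in value up to an error α. If the potential is continuous and some stationary policy is feasible, a feasible maximizer of the potential is an ϵ-NE for all ϵ > α [1, Theorem 1]. Without constraints this guarantee is loose, because exact equilibria always exist. We determine how far it can be improved with constraints.

The α-potential framework is due to Guo et al. [2] and extends near-potential games [3]; see [4] for recent learning guarantees. The constrained case with α = 0 is treated in [5]. Other existence results need more than feasibility. They assume joint convexity [6], a strictly feasible reply to every profile of the other agents [7], or a playerwise constraint qualification [8]. The last paper also gives a game with no exact equilibrium when the constraints are not shared. We know of no earlier sharp bound on the approximation that shared constraints can force.

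Our main result (Theorem 2) shows that the bound of [1] is optimal already for two agents and two stages of play. In contrast, damped best responses reach any accuracy above $(1-1/n)\alpha$ when agents may use private lotteries over stationary policies (Theorem 1). Lotteries are unnecessary when transitions do not depend on actions, so this improves the bound of [1] for that class. The constant $1-1/n$ is also optimal for every $n\ge2$ (Theorem 2).

Several earlier ideas lie behind these results. Our basic example is a finite, cyclic, constrained version of the classical game of naming the larger integer, which has no value [9]. The constant $1-1/n$ is familiar from approximate equilibria with small supports in unconstrained games [10]–[12]. Our agents may use arbitrary supports, and our upper bound scales with α rather than with the range of the payoffs. The gap between lotteries and stationary policies is an instance of the gap between mixed and behavior strategies without perfect recall [13].

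*Notation:* We write $z_+=\max(z,0)$, and $\delta_b$ for the unit mass at $b$. For a nonnegative vector $u$, $|u|$ is the sum of its entries. The residue of an integer $z$ modulo $N$ is $\langle z\rangle\in\{0,\dots,N-1\}$.

## II. Constrained Markov games

### A. Game definition

We use the model of [1]. There are $n\ge2$ agents, finite state and action sets, a transition kernel $P$, rewards $r_i\in[-1,1]$, a discount factor $\gamma\in(0,1)$ and a fixed initial state $s_*$. A stationary policy $\pi_i\in\Pi_i$ assigns to each state a distribution over the actions of agent $i$. A profile $\pi$ is *feasible*, written $\pi\in\Pi^C$, if it meets the shared constraints

$$\mathcal U_\ell(\pi):=\mathbb E_\pi\Big[\sum_{t\ge0}\gamma^tc_\ell(s^t,\mathbf a^t)\,\Big|\,s^0=s_*\Big]\le\beta_\ell,\qquad \ell=1,\dots,k. \tag{1}$$

Here $c_\ell\in[0,1]$ and $\beta_\ell\in(0,\frac1{1-\gamma}]$.

Any satisfiable finite system of linear inequalities in the discounted state–action occupancy measure can be put in the form (1). Indeed, this measure has total mass $1/(1-\gamma)$. We may therefore rescale and shift each cost into $[1/2,1]$ and discard vacuous constraints.

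We call transitions *uncontrolled* if $P$ does not depend on the actions.

### B. Value functions and the α-potential

Let $V_i^s(\pi)$ be the expected discounted reward of agent $i$ from state $s$.

**Definition 1** *A function $\Phi(s,\pi)$ is an α-potential if, for all $s$ and $i$, changing $\pi_i$ alone changes $V_i^s(\pi)-\Phi(s,\pi)$ by at most α in absolute value.*

This condition covers all stationary profiles, feasible or not. We omit $s$ when $s=s_*$.

**Assumption 1** *The game has a continuous α-potential with $\alpha>0$, and $\Pi^C\neq\emptyset$.*

### C. Solution concepts

**Definition 2** *A feasible profile $\pi$ is a stationary ϵ-NE if $V_i(\pi_i',\pi_{-i})\le V_i(\pi)+\epsilon$ for all $i$ and all $\pi_i'\in\Pi_i$ such that $(\pi_i',\pi_{-i})$ is feasible.*

Values are compared at $s_*$, as in the proof of [1, Theorem 1]. Our non-existence results remain true if the inequality is demanded at every state.

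**Definition 3** *A lottery $\mu_i$ is a finitely supported distribution on $\Pi_i$. The agents draw their policies independently at time zero, and $V_i$, $\mathcal U_\ell$ and $\Phi$ are extended by expectation. A lottery ϵ-NE is defined as in Definition 2, with lotteries in place of policies, both in the profile and in deviations.*

With uncontrolled transitions, $V_i$ and $\mathcal U_\ell$ are affine in each agent's policy. A lottery can then be replaced by its mean policy, so the two solution concepts are equivalent.

**Theorem 1** *Under Assumption 1, a lottery ϵ-NE exists for every $\epsilon>(1-1/n)\alpha$. If transitions are uncontrolled, a stationary ϵ-NE exists for the same ϵ.*

*Proof:* It suffices to take $\epsilon=(1-1/n)\alpha+\tau$ with $0<\tau\le\alpha$. Put $\theta=\tau/(n\alpha)$ and start from a feasible profile. Whenever some agent $i$ has a feasible deviation $\mu_i'$ with gain $g>\epsilon$, replace $\mu_i$ by $(1-\theta)\mu_i+\theta\mu_i'$. This preserves feasibility. We show that the process stops.

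Define

$$e_i(\pi)=\frac1\alpha\Big[(V_i-\Phi)(\pi)-\inf_{\pi_i'}(V_i-\Phi)(\pi_i',\pi_{-i})\Big]\in[0,1],$$

and extend $e_i$ to lotteries by expectation. Let

$$f_j=\Big(\frac2n-e_j\Big)_+\in[0,1],\qquad \Psi=\Phi-\frac\alpha2\sum_jf_j^2 .$$

Write $\Delta$ for the change caused by the full deviation $\mu_i'$, so that $g=\Delta\Phi+\alpha\Delta e_i$. Along the segment from $\mu_i$ to $\mu_i'$, the functions $\Phi$ and $e_j$ are affine. The initial slope of $\Psi$ is therefore

$$\begin{aligned}\Delta\Phi+\alpha\sum_jf_j\Delta e_j&\ge g-\alpha\Big[(1-f_i)(1-e_i)+\sum_{j\ne i}f_je_j\Big]\\&=g-\alpha\Big[1-(e_i+f_i)+\sum_jf_je_j\Big].\end{aligned}$$

Since $e_i+f_i\ge2/n$ and $f_je_j\le1/n^2$, this slope is at least $g-(1-1/n)\alpha>\tau$.

The function $z\mapsto\frac12(2/n-z)_+^2$ has a 1-Lipschitz derivative. Each update thus raises $\Psi$ by at least $\theta\tau-n\alpha\theta^2/2=\tau^2/(2n\alpha)$.

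Changing one policy at a time shows that $\Phi$ varies by at most $n\alpha'$, where $\alpha'=\alpha+2/(1-\gamma)$ (as in [1, Lemma 1]). Hence $\Psi$ varies by at most $n\alpha'+\alpha$, and the process stops after at most $2n\alpha(n\alpha'+\alpha)/\tau^2$ updates. ∎

## III. A race that either agent can win

### A. The constrained race

Fix $\eta\in(0,1/2)$, and let $N$ be a large multiple of 4. Put

$$h=\eta/4,\qquad R=\sqrt{1+h/8},\qquad \omega=R^{-N}.$$

Two agents independently choose *positions* on the cycle $\mathbb Z/N\mathbb Z$. Agent 1 owns the set $Z_1$ of odd positions, and agent 2 owns the set $Z_2$ of even positions. Position $a$ *beats* an opposing position $b$ if $\langle a-b\rangle<N/2$. Exactly one agent wins. We write $x(a)$ for the probability that the owner of $a$ chooses it.

For a position $a$ and a nonnegative vector $u$ indexed by the opposing positions, define the linear forms

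$$H_a(u)=h|u|-u(a-1)-N^2u(a+1),$$

$$T_a(u)=\sum_{b\ne a+1}R^{\langle a-b\rangle}u(b)+4u(a+1)-8|u| .$$

Let $K_a=\{u\ge0:H_a(u)\le0,\ T_a(u)\le0\}$.

**Definition 4** *A profile $x$ is admissible if there are vectors $u_a\in K_a$, one for each position, such that*

$$x(a)x(b)=u_a(b)+u_b(a)\qquad\text{for all }a\in Z_1,\ b\in Z_2. \tag{2}$$

The arrays on the right of (2) form a linear image of a polyhedral cone. Admissibility is therefore a finite system of linear inequalities in the joint law of the two positions.

If a probability vector $y$ lies in $K_a$, then playing $\delta_a$ against $y$ is admissible: take $u_a=y$ and all other vectors zero. Since $\delta_{a-1}\in K_a$, admissible profiles exist.

**Proposition 1** *Let $N$ be sufficiently large in terms of η. At every admissible profile, each of the two agents has a strategy that is admissible against the opponent's current strategy and wins with probability at least $1-\eta$.*

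### B. What the constraints do

The forms $T_a$ force probability to decay geometrically behind a front, and the forms $H_a$ make that front sharp. An agent can then win by moving to the front.

The difficulty comes from closing the line into a cycle. Feasible replies form a convex set, so old positions can retain a little mass forever. After a full turn this mass reappears just ahead of the front, with size of order ω. A deviation must nevertheless meet the constraints exactly. The coefficient $N^2$ in $H_a$ ensures that if such mass blocks one position at the front, it opens the agent's next one.

## IV. Analysis of the existence threshold

**Theorem 2 (Main Result)** *Fix $n\ge2$, $\gamma\in(0,1)$ and $\sigma\in(0,1/2)$. There are $n$-agent constrained Markov games with discount factor γ that satisfy Assumption 1 and have the following properties.*

*(a) The first game has no stationary $(1-\sigma)\alpha$-NE. Only two agents have more than one action, and all rewards are collected in the first two stages.*

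*(b) The second game has uncontrolled transitions. It has no stationary or lottery $(1-1/n-\sigma)\alpha$-NE.*

Combining Theorems 1 and 2 with [1, Theorem 1] gives the exact thresholds.

**Corollary 1** *Fix $n\ge2$ and $\gamma\in(0,1)$. Consider the infimum of all $c$ such that every $n$-agent game satisfying Assumption 1 has a $c\alpha$-NE. It equals $1$ for stationary policies and $1-1/n$ for lotteries. Among games with uncontrolled transitions, it equals $1-1/n$ for both.*

**Remark 1** *The size of the games, including the number of constraints, depends on σ, and so does α in part (a). By Lemma 2 below, the uniform distribution on positions has no feasible reply. The games thus lie outside the Slater setting of [7] and of the learning guarantee [1, Theorem 2]. Our result concerns the existence theorem of [1], which assumes no Slater condition.*

We first prove Proposition 1, using three lemmas. All asymptotic notation refers to $N\to\infty$ with η fixed, and is uniform over profiles and over decompositions (2).

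**Lemma 1** *Every probability vector $y$ on the positions opposing $a$ satisfies*

$$T_{a+2}(y)\le R^2\big(T_a(y)-R^{N-3}y(a+3)\big)+h-3y(a+1)+4y(a+3). \tag{3}$$

*If $y\in K_a$ and $N$ is large, then some $b\in\{a,a+2\}$ has $y\in K_b$ and loses against $y$ with probability at most η.*

*Proof:* Let $W_a$ denote the weighted sum in the definition of $T_a(y)$. Then

$$W_{a+2}=Ry(a+1)+R^2\big(W_a-R^{N-3}y(a+3)\big).$$

Now (3) follows from $8(R^2-1)=h$ and $4R^2-R\ge3$.

Suppose $y\in K_a$. Since $T_a(y)\le0$, the positions that beat $a$, other than $a+1$, have total mass at most $8R^{-N/2}$. If $y(a+1)\le h$, take $b=a$. Otherwise $H_{a+2}(y)<0$, and (3) gives $T_{a+2}(y)\le-2h+o(1)<0$. Then $y\in K_{a+2}$, and $a+2$ loses with probability at most $y(a+3)+8R^{-N/2}=o(1)$. ∎

Now fix an admissible $x$ and a decomposition (2), and put $\lambda_a=|u_a|$. Then $u_a(b)\le x(a)x(b)$, $\lambda_a\le x(a)$ and $\sum_a\lambda_a=1$. Membership in $K_a$ gives

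$$u_a(b)\le8R^{-\langle a-b\rangle}\lambda_a\qquad(b\ne a+1), \tag{4}$$

$$h\lambda_a\le u_a(a-1)+N^2u_a(a+1)\le x(a)\big(x(a-1)+N^2x(a+1)\big). \tag{5}$$

The race is invariant under rotations of the cycle, up to exchanging the agents.

**Lemma 2** *There is $\kappa\in(0,h)$, depending only on η, such that for large $N$ and after a rotation,*

$$x(z)=O(R^z)\qquad\text{for all integers }2-N\le z\le1, \tag{6}$$

$$x(0)\ge\kappa>x(1),\qquad x(-1)+N^2x(1)>2\kappa. \tag{7}$$

*Proof:* Let $a,b$ be opposing positions at cyclic distance $d\ge3$. By (2) and (4),

$$x(a)x(b)\le8(\lambda_a+\lambda_b)R^{-d}. \tag{8}$$

Choose a constant $d_0\ge3$ with $16\sum_{d>d_0}R^{-d}\le1/2$. Summing (8) shows that the two chosen positions are within distance $d_0$ with probability at least $1/2$. Hence each agent has a position of mass at least $\nu:=1/(4d_0)$. Call these two positions *anchors*.

By (8), the anchors are at distance $O(1)$. Rotate one of them to $0$, and represent both in $(-N/2,N/2]$. Applying (8) against the anchors gives $x(z)=O(R^{-|z|})$ for $|z|\le N/2+1$.

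Put $\kappa=h\nu/4$, and let $t$ be the largest integer in $(-N/2,N/2]$ with $x(t)\ge\kappa$. Then $t=O(1)$, and both anchors are at most $t$. We claim that for $t\le z\le N/2$,

$$x(z-1)+N^2x(z+1)\le2\kappa\quad\Longrightarrow\quad x(z)=O(R^{z-N}). \tag{9}$$

Under this hypothesis, (5) gives $\lambda_z\le\nu x(z)/2$. Let $a$ be the anchor opposing $z$. It is not $z-1$, because $x(z-1)\le2\kappa<\nu$. Thus $3\le z-a<N$, and (2) and (4) give

$$\nu x(z)\le x(a)x(z)\le\nu x(z)/2+8R^{z-a-N}.$$

This proves (9), with a constant independent of $z$.

Apply (9) successively to $z=N/2,N/2-1,\dots,t+2$. At each step $x(z-1)<\kappa$ and $x(z+1)=O(R^{-N/2})$, so the hypothesis holds. It must fail at $z=t$, since $x(t)\ge\kappa$. Rotating $t$ to $0$ yields (6) and (7). ∎

We keep this rotation from now on. By (6), each of the positions $2,3,4,5$ has mass $O(\omega)$, and the positions $2,\dots,N/2$ have total mass $o(1)$. Moreover, let $|z|\le2$, and let $b$ be an opposing position with $2-N\le b\le z-3$. Then (4), (6) and $\lambda_b\le x(b)$ give

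$$u_b(z)\le8R^{z-b-N}\lambda_b=O(\omega). \tag{10}$$

**Lemma 3** *Let $z\in\{-2,-1,0,1\}$, and let $y$ be the strategy of the agent that does not own $z$. Put $g_z=u_{z-1}(z)+u_{z+1}(z)$. Then*

$$x(z)H_z(y)\le-\tfrac12u_{z-1}(z)-\tfrac{N^2}2u_{z+1}(z)+\lambda_{z+3}+O(N\omega), \tag{11}$$

$$x(z)T_z(y)\le-g_z+R^{N-3}u_{z+3}(z)+O(N^3\omega). \tag{12}$$

*Proof:* By (2), $x(z)y=u_z+\sum_bu_b(z)\delta_b$. Apply $H_z$ or $T_z$, and discard the nonpositive contribution of $u_z$. The terms $b=z-1,z+1,z+3$ are bounded by the explicit terms in (11) and (12).

Every other $b$ has a representative in $[z+5-N,\,z-3]$. Since $H_z(\delta_b)=h$, it contributes $O(\omega)$ to (11), by (10). For (12), note that (6) applies to $b$ and $b\pm1$. Hence (5) gives $\lambda_b=O(N^2R^{2b})$, and

$$u_b(z)T_z(\delta_b)\le8R^{2(z-b)-N}\lambda_b=O(N^2\omega).$$

There are fewer than $N$ such terms. ∎

*Proof of Proposition 1:* Fix an agent. Let $a\in\{0,1\}$ be the position it owns, and let $y$ be its opponent's strategy. If the agent already wins with probability at least $1-\eta$, it can keep its strategy. If $y\in K_a\cup K_{a-2}$, Lemma 1 supplies the deviation. Suppose, for a contradiction, that the agent loses with probability greater than η and that $y\notin K_a\cup K_{a-2}$.

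*Step 1: the mass at $a+1$ is negligible.* Position $a$ loses with probability at most $\kappa+o(1)\le\eta/2$. Hence $1-x(a)\ge\eta/2$.

By (5) and (6), $\lambda_{a+3}=O(N^2\omega^2)$. Since $y\notin K_a$, the left side of (11) or of (12) is nonnegative at $z=a$. Therefore

$$g_a=O(N^3\omega),\qquad h\lambda_{a+1}\le g_a+N^2x(a+2)=O(N^3\omega). \tag{13}$$

Sum (2) over the pairs formed by $a+1$ and the agent's positions other than $a$. By (10),

$$x(a+1)\,(1-x(a))\le\lambda_{a+1}+O(N\omega).$$

Thus $x(a+1)=O(N^3\omega)$. For either value of $a$, (7) now gives $x(a-1)\ge\kappa$.

*Step 2: $H_a(y)>0$.* Let $m=1-x(a)-x(a-2)$. Sum (2) over the pairs formed by $a-1$ and the agent's positions other than $a$ and $a-2$. By (10), $\kappa m\le\lambda_{a-1}+O(N\omega)$. By (5), $h\lambda_{a-1}\le g_{a-2}+N^2g_a$. Together with (13), these give

$$x(a-2)\ge g_{a-2}\ge h\kappa m-o(1). \tag{14}$$

Since also $m+x(a-2)\ge\eta/2$, the mass $x(a-2)$ is bounded below by a positive constant.

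Divide (12) at $z=a-2$ by this mass, and use $u_{a+1}(a-2)\le x(a+1)x(a-2)$. We obtain

$$T_{a-2}(y)-R^{N-3}x(a+1)\le o(1).$$

By (3), $T_a(y)\le h-3x(a-1)+o(1)$.

If $H_a(y)\le0$, then $x(a-1)\ge h-N^2x(a+1)=h-o(1)$. This would give $T_a(y)<0$, and so $y\in K_a$. Hence $H_a(y)>0$, and in particular $x(a-1)<h$.

*Step 3: the contradiction.* Each of the positions $a-2$ and $a$ now loses with probability at most $h+o(1)$. Therefore $m\ge\eta/2$, and (14) gives $g_{a-2}\ge c_0$ for a constant $c_0>0$.

By (11) and (13), $H_{a-2}(y)<0$. Since $y\notin K_{a-2}$, we must have $T_{a-2}(y)>0$. Then (12) forces $\lambda_{a+1}\ge u_{a+1}(a-2)\ge c_0\omega/2$. By (5),

$$u_{a+1}(a)\ge h\lambda_{a+1}-N^2x(a+1)x(a+2)\ge hc_0\omega/2-O(N^5\omega^2)\ge hc_0\omega/4 .$$

Finally, (11) at $z=a$ gives

$$x(a)H_a(y)\le-hc_0N^2\omega/8+O(N\omega)<0,$$

which contradicts Step 2. ∎

### A. Proof of Main Result

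We begin with the shorter construction.

*Proof of (b):* Every pair of agents plays its own copy of the race, with $\eta=\sigma/n$. An action lists one position for each of the agent's $n-1$ races. The races take place at $s_*$, after which the game moves to an absorbing state with zero rewards. An agent receives 1 if it wins all of its races, and 0 otherwise.

The constraints require the marginal profile in each race to be admissible. They are linear in the occupancy measure and can be satisfied. All values lie in $[0,1]$, so $\Phi=0$ is an α-potential with $\alpha=1$.

At most one agent wins all of its races. At any feasible profile, some agent $i$ therefore has $V_i\le1/n$. Let it use the strategy from Proposition 1 independently in each of its races. Every race remains admissible. By a union bound, its new value is at least $1-(n-1)\eta$, so its gain exceeds $1-1/n-\sigma$. Transitions are uncontrolled, so the conclusion also holds for lotteries. ∎

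*Proof of (a):* It suffices to treat $n=2$, since further agents can be given one action and zero reward. We write $j$ for the opponent of $i$. Set

$$\rho=\frac\sigma8,\qquad M=\frac2\rho,\qquad B=\frac{M+1}\rho,\qquad L=\frac{2B}{\rho^2},\qquad\eta=\frac{\rho^3}4 .$$

Take $N$ from Proposition 1, and put $D=N(1+B+L)$ and $\alpha=\gamma/(2D)$.

*The game.* An action of agent $i$ consists of a position in $Z_i$ and a sign $\pm1$. The states are $s_*$, one state $s_a$ for each position $a$, and an absorbing state $s_\infty$.

At $s_*$ the agents race, and both receive γ times the winner's sign. For $a\in Z_i$, the next state is $s_a$ with probability

$$\frac1D\Big(\mathbf 1\{i\text{ chose }a\}+B+L\cdot\mathbf 1\{\text{the position of }j\text{ beats }a\}\Big).$$

The remaining probability goes to $s_\infty$. At $s_a$ with $a\in Z_i$, agent $j$ *pays* if its sign is $-1$, and it then receives $-1/2$. All other rewards are zero, and $s_a$ leads to $s_\infty$.

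For a stationary profile, we use the following quantities:

- $x$ is the profile of positions at $s_*$, and $p_i$ is the probability that $i$ wins.
- $Q$ is $2D$ times the expected sign of the winner.
- For $a\in Z_i$, $w(a)$ is the probability that the position of $j$ beats $a$, and $q(a)$ is the probability that $j$ pays when at $s_a$. Both depend only on $\pi_j$.

State $s_a$ is reached with probability $F(a)/D$, where $F(a)=x(a)+B+Lw(a)$. Putting $\Lambda_i=\sum_{a\in Z_i}F(a)q(a)$, we have

$$V_i=\alpha(Q-\Lambda_j). \tag{15}$$

*The potential.* Write $\Lambda_i=E_i+Y_j$, where

$$E_i=\sum_{a\in Z_i}x(a)q(a)\in[0,1],\qquad Y_j=\sum_{a\in Z_i}\big(B+Lw(a)\big)q(a).$$

The term $Y_j$ depends only on $\pi_j$. Define $\Phi(s_*,\pi)=\alpha(Q-Y_1-Y_2)$. Then $V_i-\Phi=\alpha(Y_j-E_j)$, which changes by at most α when $\pi_i$ changes. From any other state, $V_i^s$ depends only on $\pi_i$, and we take $\Phi(s,\pi)=V_1^s+V_2^s$. Thus Φ is a continuous α-potential.

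*The constraints.* We require that $x$ be admissible, and that

$$|F(a)q(a)-B|\le Mp_i\qquad(i=1,2,\ a\in Z_i), \tag{16}$$

$$Q\le\Lambda_1+\Lambda_2. \tag{17}$$

The discounted occupancy of paying at $s_a$ is $\gamma F(a)q(a)/D$. All these constraints are therefore linear in the occupancy measure. They are satisfied by any admissible $x$, with $q(a)=B/F(a)$ and both signs equal to $-1$ at $s_*$. So Assumption 1 holds.

*Choice of the deviating agent.* Fix a feasible profile. Call a position $a$ *strong* if $w(a)<\rho$, and let $m_i$ be the probability that agent $i$ chooses a strong position. When both choose strong positions, one of these is beaten. Hence $m_1m_2\le\rho(m_1+m_2)$, and some agent $i$ has $m_i\le2\rho$.

If $a\in Z_i$ is not strong, (16) gives $q(a)\le(B+M)/(L\rho)\le\rho$. For this agent, therefore,

$$E_i\le3\rho,\qquad 1-p_i=\sum_{a\in Z_i}x(a)w(a)\ge\rho(1-2\rho)\ge\tfrac34\rho. \tag{18}$$

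*A feasible deviation.* Primes denote quantities after the deviation. Agent $i$ makes three changes.

1. It adopts the distribution of positions given by Proposition 1. Then $x'$ is admissible and $p_i'\ge1-\eta$, so $M(p_i'-p_i)\ge1$ by (18). For $a\in Z_i$, the quantities $w(a)$ and $q(a)$ are unchanged, so $F(a)q(a)$ changes by at most 1. Hence (16) still holds on $Z_i$.

2. For $a\in Z_j$, it sets $q'(a)=B/F'(a)\in(0,1]$. Hence (16) holds on $Z_j$.

3. It randomizes its sign at $s_*$, independently of its position, so that (17) holds with equality. To see that this is possible, note that the sign does not affect $\Lambda_1'+\Lambda_2'\in[0,D]$. The sign $+1$ gives $Q'\ge2D(1-2\eta)\ge D$, and the sign $-1$ gives $Q'\le-D$.

*The gain.* By (15) and (17), $V_i\le\alpha\Lambda_i$ before the deviation, and $V_i'=\alpha\Lambda_i'$ after it. Since $Y_j$ is unchanged, the gain is at least $\alpha(E_i'-E_i)$.

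For $a\in Z_i$, constraint (16) and $F(a)\ge B$ give

$$1-q(a)\le\frac{1+Lw(a)+M}B=\rho+\frac{2w(a)}{\rho^2}.$$

Since $\sum_{a\in Z_i}x'(a)w(a)=1-p_i'\le\eta$, we obtain $E_i'\ge1-3\rho/2$. By (18), the gain is at least $(1-9\rho/2)\alpha>(1-\sigma)\alpha$. The feasible profile was arbitrary, so there is no stationary $(1-\sigma)\alpha$-NE. ∎

## V. Conclusion

Feasibility and a continuous α-potential guarantee a stationary ϵ-NE for every ϵ > α, and no smaller multiple of α suffices, even with two agents. Private lotteries over stationary policies, or uncontrolled transitions, lower the threshold to exactly $(1-1/n)\alpha$. Our examples use many constraints. We leave open the thresholds when the number of constraints is fixed.

## References

[1] S. Das and C. Eksin, "Learning Nash in constrained Markov games with an α-potential," *IEEE Control Systems Letters*, 2024.

[2] X. Guo, X. Li, C. Maheshwari, S. Sastry, and M. Wu, "Markov α-potential games," arXiv:2305.12553, 2023.

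[3] O. Candogan, A. Ozdaglar, and P. A. Parrilo, "Dynamics in near-potential games," *Games and Economic Behavior*, vol. 82, 2013.

[4] S. R. Etesami, "High-probability Nash regret for decentralized learning in Markov α-potential games: Episodic and fully online asynchronous algorithms with applications to Markov congestion games," arXiv:2609.14959, 2026.

[5] P. Alatur, G. Ramponi, N. He, and A. Krause, "Provably learning Nash policies in constrained Markov potential games," arXiv:2306.07749, 2023.

[6] J. B. Rosen, "Existence and uniqueness of equilibrium points for concave n-person games," *Econometrica*, vol. 33, 1965.

[7] E. Altman and A. Shwartz, "Constrained Markov games: Nash equilibria," in *Advances in Dynamic Games and Applications*, 2000, pp. 213–221.

[8] P. Jordan and M. Kamgarpour, "Nash equilibria in games with playerwise concave coupling constraints: Existence and computation," arXiv:2509.14032, 2025.

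[9] A. Wald, "Generalization of a theorem by v. Neumann concerning zero sum two person games," *Annals of Mathematics*, vol. 46, 1945.

[10] C. Daskalakis, A. Mehta, and C. Papadimitriou, "A note on approximate Nash equilibria," *Theoretical Computer Science*, vol. 410, 2009.

[11] S. Hémon, M. de Rougemont, and M. Santha, "Approximate Nash equilibria for multi-player games," in *Symposium on Algorithmic Game Theory*, 2008.

[12] P. Briest, P. W. Goldberg, and H. Röglin, "Approximate equilibria in games with few players," arXiv preprint, 2008.

[13] H. W. Kuhn, "Extensive games and the problem of information," in *Contributions to the Theory of Games II*. Princeton University Press, 1953.
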